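# Subset penalties need a quadratic identifiability margin under arbitrary collinearity, and ε-admissible subsets do not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Williams and Hannig proposed selecting variables without a penalty, by discarding coefficient vectors that a sparser vector predicts almost as well. Their consistency theorem needs a margin between the true mean and every other subset of at most the true size. We study how small this margin can be in the worst case over fixed designs. The errors are Gaussian, and at most $K$ of the $p$ covariates are active, where $K^2\log p=o(n)$ and $\log K=o(\log p)$. Margins are squared distances in units of $\sigma^2\log p$, and constants hold to first order.

As $K\to\infty$, least squares with the best subset penalty needs margin exactly $K^2$. The lower bound covers every penalty that is a function of the subset and the design. In contrast, margin $8K$ suffices for the ε-admissible fiducial distribution, with prediction distance and a suitable tolerance. No procedure works below $K$, and some procedure works above $4K$. For determining the number of active covariates with $\sigma$ unknown, only the margin to smaller subsets matters, and the exact threshold over all procedures is $4K-2$ for every $K\ge2$.

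## 1. Introduction

Any method for choosing among subsets of different sizes must stop the larger ones from winning by fitting noise. The usual device is a penalty, or a prior over subsets. Williams and Hannig (2019) use a different one. They call a coefficient vector ε-admissible if no sparser vector reproduces its predictions to precision ε, and they restrict a generalized fiducial distribution to such vectors. This ε-admissible subsets (EAS) method has been extended to vector autoregression (Williams, Xie and Hannig, 2023) and to multivariate responses (Koner and Williams, 2023). These papers give sufficient conditions for consistency. We ask how far the conditions can be weakened, and whether a well-chosen penalty could have done the same job.

The quantity at stake is the squared distance from the true mean to the nearest competing subset of no greater size. For a true subset of size $s$, Williams and Hannig require this margin to be of larger order than $s\log p$. They describe the requirement as a slight weakening of one that Luo and Chen (2013) and Lai, Hannig and Lee (2015) use for penalized criteria. That earlier requirement also covers incorrect subsets up to a multiple of the true size. We show that the difference is substantial. Without control of larger subsets, every subset penalty loses a factor of the model size.

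When $s$ is known, best subset selection succeeds with a margin of order $\log p$ per missed covariate (Shen et al., 2013; Guo, Zhu and Fan, 2020). For unknown $s$, Gao and Aragam (2025) treat dependent random designs, and Zhang, Liu and Yang (2026) give sufficient conditions for complexity penalties under correlated designs.

Two lower bounds are closest to ours. Birgé and Massart (2007) show that a penalty must reach about $2m\log p$ at size $m$ to prevent overfitting. Our construction forces that amount on each *increment* of the penalty. Carpentier and Verzelen (2021) find minimax rates for testing the sparsity level under well-conditioned Gaussian designs. There a squared distance of order $\log p$ separates size $s$ from size $s-1$. For arbitrary designs we find the larger order $s\log p$, with its exact constant.

A heuristic example shows the mechanism. Let $\sigma=1$. Suppose that the true mean uses $k$ covariates and is also a sum of $k+1$ latent vectors $u_1,\dots,u_{k+1}$. Each $u_i$ appears in the design through about $p/k$ noisy copies $u_i+\sqrt{2\log p}\,z$, where the $z$ are nearly orthogonal unit vectors. Choosing the copy of each $u_i$ best aligned with the errors lowers the residual sum of squares by about $2(k+1)\log p$, at the cost of only one additional covariate.

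A penalty must therefore rise by this much between sizes $k$ and $k+1$. These steps add up to $K^2\log p$, which a true subset of size $K$ must pay in full when it competes with a small subset. Admissibility has no such accumulation. It deletes the offending fit for being close to a sparser vector, and it charges nothing to the vectors that it keeps.

The table lists our first-order results for the worst-case margin, in units of $\sigma^2\log p$. It assumes Gaussian errors, $s\le K$, $K\ge2$, $K^2\log p=o(n)$ and $\log K=o(\log p)$.

| Procedure | Target | Margin |
|---|---|---|
| Best possible, $\sigma$ unknown | size | exactly $4K-2$ |
| Best possible | subset | between $K$ and $4K$ |
| EAS, as tuned in Theorem 3.7 | size or subset | at most $8K$ |
| Best subset penalty, $K\to\infty$ | subset | exactly $K^2$ |

Section 2 defines the margins and procedures. Section 3 states the results, and Section 4 builds the designs behind the lower bounds. All proofs are in the appendix.

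## 2. Methodology

Let $X$ be a fixed $n\times p$ matrix with unit-norm columns, and let
$$Y=\mu+\sigma U,\qquad \mu=X\beta^0,\qquad U\sim N_n(0,I_n).$$
The support of $\beta^0$ is $M_o$, and its size $s$ satisfies $1\le s\le K\le p$. For a subset $M$, let $V_M$ be the span of the corresponding columns and $H_M$ the projection on $V_M$. Put
$$\mathrm{RSS}_M=\|Y-H_MY\|^2,\qquad \Delta_M=\|\mu-H_M\mu\|^2,\qquad \mathcal S_m=\bigcup_{|M|\le m}V_M,\qquad L=\log p.$$
The margins for the size and for the subset are, respectively,
$$\Delta^-=\min_{|M|<s}\Delta_M,\qquad \Delta^*=\min_{|M|\le s,\ M\ne M_o}\Delta_M .$$
Clearly $\Delta^*\le\Delta^-$.

**Definition 2.1.** Given a tolerance $\varepsilon_M>0$, the *admissible set* of $M$ is
$$A_M=\{v\in V_M:\ \tfrac12\|v-v'\|^2\ge\varepsilon_M\text{ for all }v'\in\mathcal S_{|M|-1}\}.$$

Thus $\Delta^-/2$ is the largest tolerance at which the truth is admissible. Definition 2.1 uses prediction distance, as do Koner and Williams (2023). The original definition has $\|X'(v-v')\|$ in place of $\|v-v'\|$. Call a sequence of designs *balanced* if the ratio of the largest to the smallest nonzero eigenvalue of $XX'$ tends to one. On such designs the two distances are asymptotically proportional. All of our counterexamples are balanced, so they apply to both definitions.

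For $1\le m=|M|\le K$, the EAS fiducial probability of Williams and Hannig (2019) is
$$r(M\mid Y)\propto \pi^{m/2}\,\Gamma\Big(\frac{n-m}2\Big)\,\mathrm{RSS}_M^{-(n-m-1)/2}\,P(T_M\in A_M\mid Y).\tag{1}$$
Here $T_M$ has the multivariate $t_{n-m}$ distribution on $V_M$, with center $H_MY$ and scale matrix $\hat\sigma_M^2I$, where $\hat\sigma^2_M=\mathrm{RSS}_M/(n-m)$. Subsets with dependent columns have empty admissible sets and receive probability zero. Substituting the $t$ density gives
$$r(M\mid Y)\propto \mathrm{RSS}_M^{1/2}\int_{A_M}\|Y-v\|^{-n}\,dv,\tag{2}$$
where $dv$ is Lebesgue measure on $V_M$.

**Definition 2.2.** A *subset penalty* is any real function $\mathrm{pen}(M)$ that does not depend on $Y$. It may depend on $X$, and it may differ between subsets of equal size. The associated procedure minimizes
$$\ell_{|M|}(\mathrm{RSS}_M)+\mathrm{pen}(M),\qquad 1\le|M|\le K,\tag{3}$$
where the fit term $\ell_m(x)$ is $x/\sigma^2$, $n\log(x/n)$ or $(n-m-1)\log(x/n)$.

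This class contains AIC, BIC and the extended BIC of Chen and Chen (2008). For known $\sigma$, it contains the posterior mode under Zellner's prior with a common $g$ and any positive prior on subsets. It also contains the mode of (1) when the last factor is replaced by any positive nonrandom weight, as in Lai, Hannig and Lee (2015). It does not contain penalties that depend on the coefficient values.

### 2.1. Remarks on computation

Our statements concern exact minimizers and exact fiducial probabilities. The lower bounds are statistical, so additional computation cannot overcome them. The procedure in Theorem 3.5 comes from a minimax theorem. It is a benchmark, and we give no efficient algorithm for it.

## 3. Theoretical results

Throughout, $n,p\to\infty$, the bound $K$ may depend on $n$, and $\eta\in(0,1)$ is fixed. All upper bounds are uniform over designs and over the coefficient vectors that satisfy their hypotheses.

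### 3.1. Discussion of the conditions

The first condition allows $\sigma$ to be estimated on every design.

**Condition 3.1.** $K\log p=o(n)$.

The second leaves room for our constructions.

**Condition 3.2.** $K^2\log p=o(n)$ and $\log K=o(\log p)$.

Williams and Hannig (2019) bound the true size by a power of $\log n$, and they bound $\log p$ by a power of $n$ with exponent below one. Both conditions hold for such $K$ and $p$ whenever $p\ge n$.

Their margin assumptions translate as follows. Their Conditions 3.1 and 3.4 bound the analogue of $\Delta^-$ from below by a design-dependent multiple of $n^{a}+s\log p$, for a fixed $a>0$. Their Condition 3.2 requires $\Delta^*/(s\log p)\to\infty$. Their Condition 3.3 constrains all subsets larger than $M_o$. We assume nothing about larger subsets.

### 3.2. Main results

We begin with two lemmas. Let $\zeta_M$ be the length of the projection of $U$ on $V_M+\mathbb R\mu$. If $\sigma=1$, $v\in V_M$ and $u=\|v-\mu\|$, then
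$$\big|\,\|Y-v\|^2-\|U\|^2-u^2\big|\le2u\zeta_M.\tag{4}$$
In particular, $\mathrm{RSS}_M\ge\|U\|^2-\zeta_M^2$ and $\mathrm{RSS}_{M_o}\le\|U\|^2$.

**Lemma 3.3.** *With probability tending to one, $|\|U\|^2-n|\le\sqrt n\,L^{1/4}$ and*
$$\sum_{|M|=m}e^{a\zeta_M^2}\le e^{(2+o(1))amL}\qquad\text{for all }1\le m\le K,\ a\ge\tfrac12 .$$
*On this event, $\zeta_M^2\le(2+o(1))|M|L$ uniformly over $1\le|M|\le K$.*

The second lemma is nonasymptotic and is the source of the sharp constant.

**Lemma 3.4.** *For $i=0,1$, let $\mathcal A_i\subset\mathbb R^n$ be covered by $N_i$ linear subspaces of dimension at most $m$. Suppose that the distance between $\mathcal A_0$ and $\mathcal A_1$ is at least $D\ge2\sqrt m$. Consider testing $a\in\mathcal A_0$ against $a\in\mathcal A_1$ from one $N_n(a,I_n)$ observation. For all $\theta\in[1/2,1)$ and $T\ge1$, the infimum over randomized tests of the sum of the two maximal error probabilities is at most*
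$$\exp\Big\{\frac{1-\theta}{2\theta}\log(N_0N_1)-\frac{1-\theta}4\Big(1-\frac1T\Big)(D-2\sqrt m)^2+m\log(10\sqrt T)\Big\}.$$

Apart from the terms involving $m$, the critical squared distance is $2\log(N_0N_1)$. Taking $N_0=p^{s-1}$ and $N_1=p^s$ gives $(4s-2)L$.

**Theorem 3.5.** *Assume Condition 3.1. For every design there is an estimator $\widehat M$, which uses neither $s$ nor $\sigma$, such that uniformly in $\sigma>0$:*

*(a) $P(|\widehat M|=s)\to1$ if $\Delta^-\ge(1+\eta)(4s-2)\sigma^2L$;*

*(b) $P(\widehat M=M_o)\to1$ if $\Delta^*\ge(1+\eta)4s\sigma^2L$.*

The constant in (a) and the order in (b) cannot be improved.

**Theorem 3.6.** *Assume Condition 3.2.*

*(a) If $K\ge2$, there are balanced designs on which every estimator of $s$ has error probability at least $1/2-o(1)$ at some parameter with $s\in\{K-1,K\}$, $\sigma\in[1,2]$ and $\Delta^-\ge(1-\eta)(4K-2)\sigma^2L$.*

*(b) There are balanced designs on which every estimator of $M_o$ has error probability $1-o(1)$ at some parameter with $s=K$, $\sigma=1$ and $\Delta^*\ge(1-\eta)KL$.*

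For the comparison with penalties we need to know that EAS attains the optimal order. The tolerance below is not the default of Williams and Hannig (2019).

**Theorem 3.7.** *Assume Condition 3.1, fix $\sigma$, and take $\varepsilon_M=4(1+\eta/2)\hat\sigma_M^2|M|L$.*

*(a) If $\Delta^-\ge8(1+\eta)s\sigma^2L$, then $\sum_{|M|=s}r(M\mid Y)\to1$ in probability.*

*(b) If $\Delta^*\ge8(1+\eta)s\sigma^2L$, then $r(M_o\mid Y)\to1$ in probability.*

*On balanced designs the same holds for the original distance $\|X'(v-v')\|$, with $\varepsilon_M$ multiplied by $\lambda_{\max}(XX')$.*

Our main result is that no subset penalty attains this order.

**Theorem 3.8.** *Assume Condition 3.2 and $K\to\infty$, and use any of the fit terms in Definition 2.2.*

*(a) There are balanced designs and numbers $\delta_n\to0$ with the following property for all large $n$. For every subset penalty there is a $\beta^0$ with $s\le K$ and*
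$$\Delta^*\ge(1-\eta)K^2L$$
*such that, with $\sigma=1$, the probability that $M_o$ minimizes (3) is at most $\delta_n$.*

*(b) Fix $\sigma$ and take $\mathrm{pen}(M)=(1+\eta/2)|M|(|M|+1)L$. On every design, if $\Delta^*\ge(1+\eta)K^2\sigma^2L$, then $M_o$ is the unique minimizer of (3) with probability tending to one.*

By Theorem 3.7, EAS concentrates on the truth at every parameter in part (a), with either distance.

The proof also shows what happens to familiar criteria. Suppose that a penalty depends only on size and has increments $O(\log p)$, as the extended BIC does when $p\ge n$. It then violates inequality (9) below. It therefore fails at a parameter whose margin can be made arbitrarily large by increasing the scale $B$ in the construction.

## 4. Design constructions

Assume Condition 3.2 and put $d=\min\{n,\lceil K^2L^3\rceil\}$. Then $K^2L=o(d)$ and $\log d=o(L)$. All columns lie in a fixed $\mathbb R^d\subset\mathbb R^n$, split orthogonally as $\mathbb F\oplus\mathbb E$, with $\dim\mathbb F=2K^2$ and $\dim\mathbb E=d'=d-2K^2$. Choose a prime $q\in[p/(2d^4),p/d^4]$, so that $\log q=(1-o(1))L$.

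Each column is a *skeleton* vector in $\mathbb F$ plus a perturbation. The perturbations use at most $p$ independent vectors $z_j\sim N(0,I_{d'}/d')$ in $\mathbb E$.

The singular values of a standard Gaussian $d'\times k$ matrix lie within $\sqrt k+t$ of $\sqrt{d'}$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). Since $KL=o(d')$, a union bound shows that with probability tending to one,
$$\Big\|\sum_jb_jz_j\Big\|^2=(1+o(1))\|b\|^2\quad\text{uniformly over }\|b\|_0\le2K.\tag{5}$$
We always fix a realization that satisfies (5).

Rescaling columns changes no span, support or margin, so we normalize them only at the end. Each setup uses at most $p/d^2$ columns, and the following lemma supplies the rest.

**Lemma 4.1.** *Fix at most $p/d^2$ unit columns in $\mathbb R^d$, and at most $p^{2K}$ coefficient vectors with support size at most $K$. The columns can be completed to a balanced design with $p$ columns, in which each of these vectors retains a fraction $1-o(1)$ of both its margins.*

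In the first two setups the columns have the form $x_j=B\bar x_j+\alpha z_j$, with $\bar x_j\in\mathbb F$.

**Lemma 4.2.** *Let $\mu=\sum\beta_jx_j$ and $\bar\mu=\sum\beta_j\bar x_j$, and let $B\to\infty$ with everything else fixed.*

*(a) If $\bar\mu$ is outside the span of $\{\bar x_j:j\in M\}$, then $\Delta_M\to\infty$.*

*(b) If those vectors are independent and $\bar\mu=\sum b_j\bar x_j$ with $b$ supported on $M$, then $\Delta_M\to\alpha^2\|\sum(\beta_j-b_j)z_j\|^2$.*

### 4.1. Design setup 1: two sizes

Choose $u_1,\dots,u_{2K-1}\in\mathbb F$ whose only linear relation, up to scaling, is
$$u_1+\dots+u_K=u_{K+1}+\dots+u_{2K-1}=:c.$$
Let $\alpha^2=2(1-\eta/2)L$ and $x_{i,a}=Bu_i+\alpha z_{i,a}$ for $1\le a\le q$. The *long* means are the sums $\sum_{i\le K}x_{i,a_i}$, and the *short* means are the sums $\sum_{i>K}x_{i,a_i}$.

Every representation of $c$ by the $u_i$ uses all of the first $K$ or all of the last $K-1$. Hence fewer than $K$ skeleton columns span $c$ only if they consist of one column for each $i>K$. By Lemma 4.2 and (5), for large $B$ the long means have $\Delta^-\ge(1-o(1))(2K-1)\alpha^2$. The short means have arbitrarily large $\Delta^-$.

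### 4.2. Design setup 2: a code

This setup adapts the superposition codes with a Reed–Solomon outer code of Joseph and Barron (2012). The parity checks are placed inside the design.

Let $k=\lfloor K/2\rfloor$ and $\alpha^2=(1-\eta/2)L$. For $1\le i\le K$ and $0\le a<q$, let $t_i(a)\in\{0,\dots,q-1\}^k$ be $(a,ai,\dots,ai^{k-1})$ reduced modulo $q$. The skeleton column $\bar x_{i,a}$ is the $i$th coordinate vector of $\mathbb R^K$ followed by $t_i(a)$.

The integer vector $\sum_it_i(a_i)$ takes at most $(Kq)^k$ values. Some value $t$ is therefore shared by a set $\mathcal C$ of words $(a_1,\dots,a_K)$ with
$$\log|\mathcal C|\ge K\log q-k\log(Kq)\ge(1-o(1))KL/2.$$
By the Vandermonde determinant modulo $q$, distinct words of $\mathcal C$ differ in at least $k+1>K/2$ positions.

The candidate means are $\sum_ix_{i,a_i}$ for $a\in\mathcal C$. They share the skeleton $c=(1,\dots,1,t)$. A set of at most $K$ skeleton columns spans $c$ only if it has one column for each $i$, each with coefficient one, and so corresponds to a word of $\mathcal C$. Lemma 4.2 and (5) give $\Delta^*\ge(1-o(1))K\alpha^2$ for large $B$.

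### 4.3. Design setup 3: a ladder

A subset penalty could avoid the example in the introduction by charging more for the noisy copies only. To prevent this, we make every subset that can overfit at one level a possible truth at the next.

Let $K\ge10$ and $J=K-3$. The levels are $k=6,\dots,J+1$. Put $\nu_k=k-1$ for $k\le J$, put $\nu_{J+1}=K-1$, and let $\gamma_i=(4Kq)^i$.

Start from independent symbols $e_5,\dots,e_J$ and $g_{k,i}$, $1\le i\le\nu_k$, and define
$$c_k=e_{k-1}+\sum_i\gamma_ig_{k,i},\qquad R_k=c_k-\sum_ig_{k+1,i}\quad(k\le J),\qquad R_{J+1}=c_{J+1}.$$
The *skeleton space* is the real vector space generated by the symbols subject to the relations $R_6=\dots=R_{J+1}=0$. Its dimension is at most $K^2$. Embed it in $\mathbb F$, and let $w\in\mathbb F$ be a unit vector orthogonal to it. The skeleton columns are:

- the vectors $e_5,\dots,e_J$, which belong to no level;
- at level $k\le J$, the vectors $g_{k,i}+ae_k$ for integers $|a|\le Kq$, labeled $(k,i,a)$;
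- at level $J+1$, the vectors $g_{J+1,i}$.

A *word* at level $k\le J$ is an integer vector $a=(a_1,\dots,a_{k-1})$ with $a_1,\dots,a_{k-2}\in\{1,\dots,q\}$ and $\sum_i a_i=0$. Let $M_k(a)$ consist of $e_{k-1}$ and the columns $(k,i,a_i)$, so that $|M_k(a)|=k$. Let $M_{\rm top}$ consist of $e_J$ and all columns at level $J+1$, so that $|M_{\rm top}|=K$.

The map $\lambda(a)=\sum_i\gamma_ia_i$ is injective on integer vectors with entries bounded by $Kq$. In particular, it is nonzero on words. Put
$$\bar\mu_k(a)=e_{k-1}+\sum_i\gamma_i(g_{k,i}+a_ie_k)=c_k+\lambda(a)e_k.$$

**Lemma 4.3.** *(a) The only set of at most $k$ skeleton columns whose span contains $\bar\mu_k(a)$ is $M_k(a)$.*

*(b) The only set of at most $K$ skeleton columns with a linear dependence involving $g_{J+1,1}$ is $M_{\rm top}$.*

Now let $\alpha=\sqrt{2L}$ and $B_k=B^{K-k}$. For $k\le J$, the actual columns are
$$x_{k,i,a}=g_{k,i}+ae_k+\alpha z_{k,i,a}/B_{k-1},$$
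where $z_{k,k-1,a}=0$ and the other $z$ are Gaussian as above. Replace the column $g_{J+1,1}$ by $g_{J+1,1}+w/B^K$, and leave the remaining columns unchanged. The candidate means are
$$\mu_k(a)=B_k\Big(e_{k-1}+\sum_i\gamma_ix_{k,i,a_i}\Big),\qquad \mu_{\rm top}=Dw,\qquad D^2=(1-\eta/2)K^2L.$$
Their supports are $M_k(a)$ and $M_{\rm top}$. For the latter, the relation $R_{J+1}=0$ shows that the coefficients $1,\gamma_1,\dots,\gamma_{K-1}$ on $M_{\rm top}$ produce $\gamma_1w/B^K$.

## 5. Concluding remarks

Under Condition 3.2, the order $s\log p$ in the identifiability condition of Williams and Hannig cannot be improved by any procedure that must work on all designs. A retuned EAS distribution attains it. For large $K$ it is within a factor of two of the exact limit for the model size. Subset penalties need order $s^2\log p$, so the non-penalized construction has an advantage that no such penalty recovers.

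These are worst-case conclusions. Our designs contain extremely collinear subsets, and we claim no separation on well-conditioned designs. We have not treated penalties on coefficient values or penalties tuned from the response. The exact constant for recovering the subset, which lies between 1 and 4, remains open.

## Appendix A. Proofs

**Proof of Lemma 3.3.** The first claim follows from Chebyshev's inequality. If $|M|=m$, then $\zeta_M^2$ is chi-square with at most $m+1\le2m$ degrees of freedom. With $\theta=1-1/L$, this gives $Ee^{\theta\zeta_M^2/2}\le L^m$. By Markov's inequality,
$$\sum_{|M|=m}e^{\theta\zeta_M^2/2}\le(pL^2)^m\quad\text{for all }m,$$
except with probability at most $\sum_{m\ge1}L^{-m}\to0$. Raise both sides to the power $b=2a/\theta\ge1$ and use $\sum x_j^b\le(\sum x_j)^b$. ∎

**Proof of Lemma 3.4.** For two dominated families, the infimum of the sum of maximal errors equals $\sup\int\min(f_0,f_1)$, where $f_i$ ranges over finite mixtures from family $i$. This is Le Cam's minimax theorem; see Kraft (1955). It therefore suffices to bound $\int\sqrt{f_0f_1}$ for two fixed finite mixtures. We use heat-flow monotonicity, a method described by Bennett and Bez (2009).

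Assign each atom of the mixing measures to one covering subspace, and tile each subspace by unit cubes. This divides the atoms on each side into finitely many cells $C$. Let $f_C(y,t)$ be the part of the mixing measure in $C$ convolved with $N(0,tI_n)$. Define
$$F_i=\Big(\sum_{C\text{ on side }i}f_C^\theta\Big)^{1/\theta},\qquad \Phi=\sqrt{F_0F_1}.$$
Since $\theta<1$, we have $\Phi(\cdot,1)\ge\sqrt{f_0f_1}$.

*Step 1: growth in $t$.* Put $g_C=\log f_C$ and $G_i=\log F_i$. For $C$ on side $i$, let $\omega_C=f_C^\theta/F_i^\theta$, and let $S_i=\sum_C\omega_C\|\nabla g_C-\nabla G_i\|^2$. With $\nabla^2$ denoting the Laplacian, write
$$\mathcal Dg=e^{-g}(\partial_t-\tfrac12\nabla^2)e^g=\partial_tg-\tfrac12\nabla^2g-\tfrac12\|\nabla g\|^2 .$$
The heat equation says that $\mathcal Dg_C=0$. The first derivatives of $G_i$ are the $\omega$-averages of those of $g_C$, and $\nabla^2G_i=\sum\omega_C\nabla^2g_C+\theta S_i$. Hence $\mathcal DG_i=(1-\theta)S_i/2$, and
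$$\mathcal D\log\Phi=\frac{1-\theta}4(S_0+S_1)+\frac18\|\nabla G_0-\nabla G_1\|^2\ge\frac{1-\theta}4\sum_{C,C'}\omega_C\omega_{C'}\|\nabla g_C-\nabla g_{C'}\|^2 .$$
Here $C$ is on side 0, $C'$ is on side 1, and the inequality uses $\theta\ge1/2$.

The vector $y+t\nabla g_C$ is a convex combination of the atoms in $C$. A unit cube has diameter at most $\sqrt m$, so $\|\nabla g_C-\nabla g_{C'}\|\ge(D-2\sqrt m)/t$.

The mixtures are finite, so $\Phi$ and its derivatives have Gaussian decay in $y$, locally uniformly in $t$. Integration in $y$ removes the Laplacian and gives
$$\frac d{dt}\log\int\Phi\,dy\ge\frac{(1-\theta)(D-2\sqrt m)^2}{4t^2}.\tag{6}$$

*Step 2: a bound at time $T$.* If $C$ lies in the subspace $V$, let $4T\psi_C(y)$ be the squared distance from the projection of $y$ on $V$ to the cube of $C$. Hölder's inequality and $\theta/(1-\theta)\ge1$ give
$$F_i\le\Big(\sum_Cf_Ce^{\psi_C}\Big)\Big(\sum_Ce^{-\psi_C}\Big)^{(1-\theta)/\theta}.$$
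Summing over cubes one coordinate at a time gives
$$\sum_Ce^{-\psi_C}\le N_i(3+2\sqrt{\pi T})^m\le N_i(7\sqrt T)^m.$$
Also, $\int f_C(y,T)e^{\psi_C}dy$ is at most the mass of $C$ times $Ee^{\chi_m^2/4}=2^{m/2}$. Thus $\int F_i(y,T)\,dy\le N_i^{(1-\theta)/\theta}(10\sqrt T)^m$. By the Cauchy–Schwarz inequality,
$$\int\Phi(y,T)\,dy\le(N_0N_1)^{(1-\theta)/(2\theta)}(10\sqrt T)^m.$$
Integrating (6) over $[1,T]$ completes the proof. ∎

**Proof of Theorem 3.5.** For each $m\le K$ we form two kinds of testing problem.

The *size problem* has $\mathcal A_0=\mathcal S_{m-1}$. Its alternative $\mathcal A_1$ consists of the points of $\mathcal S_m$ at squared distance at least $(1+\eta/2)(4m-2)L$ from $\mathcal S_{m-1}$.

For the *digit problems*, label the $m$-subsets by distinct binary strings of length $\lceil m\log_2p\rceil$. Call $v\in V_M$ isolated if its squared distance from $V_{M'}$ is at least $(1+\eta/2)4mL$ for every other $m$-subset $M'$. In the $j$th problem, $\mathcal A_i$ consists of the isolated points of the subsets whose $j$th digit is $i$.

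In each problem, $\log(N_0N_1)\le h$ and $D^2=(2+\eta)h$, where $h$ is $(2m-1)L$ or $2mL$. Apply Lemma 3.4 with $T=L$ and $1/\theta=1+\eta/4$. The exponent is at most $-(1-\theta)(\eta/8-o(1))h$. Rounding a randomized test at $1/2$ at most doubles its errors. We obtain nonrandomized tests with errors at most $e^{-cmL}$, where $c=c(\eta)>0$.

To handle $\sigma$, put
$$\tilde\sigma_m^2=\min_{|M|=m}\mathrm{RSS}_M/n,\qquad \tau_m=L^{1/4}/\sqrt n+3mL/n.$$
Uniformly in $m\le K$, we have $\tau_m\to0$ and $n\tau_m^2=o(mL)$. Obtain $\bar\sigma_m$ by rounding $\log\tilde\sigma_m$ to the nearest multiple of $\tau_m$, and apply the tests for size $m$ to $Y/\bar\sigma_m$.

Let $\hat s$ be the largest $m$ whose size test chooses $\mathcal A_1$, or 1 if there is none. Let $\widehat M$ be the $\hat s$-subset named by the digit tests, or any $\hat s$-subset if they name none.

By Lemma 3.3 and (4), with probability tending to one, $|\log(\tilde\sigma_m/\sigma)|\le\tau_m$ for all $m\ge s$. Then $\bar\sigma_m$ is one of at most four deterministic values $\varsigma$, each with $\rho=\sigma^2/\varsigma^2=1+O(\tau_m)$.

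For each such value, $\mu/\varsigma$ belongs to the size null if $m>s$, and to the size alternative if $m=s$. Under the hypothesis of (b), it is also an isolated point of $V_{M_o}$.

The likelihood ratio of $N(a,\rho I_n)$ to $N(a,I_n)$ has second moment $\{1-(\rho-1)^2\}^{-n/2}=e^{o(mL)}$. By the Cauchy–Schwarz inequality, each relevant test errs on $Y/\varsigma$ with probability at most $e^{-cmL/3}$. A union bound over $m\ge s$, the four values and the digits proves both claims. ∎

**Proof of Lemma 4.1.** Append independent uniform unit vectors of $\mathbb R^d$. The old columns contribute at most $p/d^2=o(p/d)$ to $XX'$ in operator norm. For the new columns,
$$E\Big\|\sum_j(x_jx_j'-I_d/d)\Big\|_F^2\le p=o(p^2/d^2).$$
So the design is balanced with probability tending to one.

Fix one of the coefficient vectors. Let $M$ have size at most $s$, contain a new column, and have old part $M_1$. After projection on the orthogonal complement of $V_{M_1}$ in $\mathbb R^d$, the new columns of $M$ span a uniformly distributed subspace.

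Hence $\Delta_M=(1-\xi)\Delta_{M_1}$, where $\xi$ is distributed as the fraction of the squared length of a standard Gaussian vector carried by at most $K$ of its at least $d-K$ coordinates. Chernoff bounds give
$$P(\xi>40KL/d)\le P(\chi_K^2>20KL)+P(\chi^2_{d-K}<d/2)\le p^{-4K}$$
for large $n$. This permits a union bound over all subsets and all the coefficient vectors. Since $|M_1|<s$, the quantity $\Delta_{M_1}$ is at least as large as both old margins. Finally, $KL/d\to0$. ∎

**Proof of Lemma 4.2.** For any $b'$ supported on $M$,
$$\|\mu-Xb'\|^2=B^2\Big\|\bar\mu-\sum b_j'\bar x_j\Big\|^2+\alpha^2\Big\|\sum(\beta_j-b'_j)z_j\Big\|^2.$$
This proves (a). In (b), the choice $b'=b$ shows that $\Delta_M$ stays bounded. Independence then forces the minimizing $b'$ to converge to $b$, which gives the limit. ∎

**Proof of Theorem 3.6.** (a) Use setup 1, with uniform priors on the long and on the short means. As in Carpentier and Verzelen (2021), we compare both mixtures with a Gaussian of inflated variance. The comparison uses the soft-covering argument of Han and Verdú (1993) and Cuff (2013).

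Let $\kappa=\alpha^2/d'$, let $N_\tau=N(0,\tau I_{d'})$ with $\tau\ge1$, and let $Q_i$ be uniform on $\{\alpha z_{i,a}:1\le a\le q\}$. Let $R_a(y)$ be the likelihood ratio of $N(\alpha z_{i,a},\tau I)$ to $N_{\tau+\kappa}$. For each $y$, the $R_a(y)$ are independent with mean one. Truncating them at $e^\gamma$ gives
$$E\Big|q^{-1}\sum_aR_a-1\Big|\le2E[R_1;R_1>e^\gamma]+(e^\gamma/q)^{1/2}.$$
Integrating against $N_{\tau+\kappa}$ yields
$$E\,\mathrm{TV}(N_\tau*Q_i,N_{\tau+\kappa})\le P(\log R_1(Z)>\gamma)+(e^\gamma/q)^{1/2},\tag{7}$$
where $Z$ is $\alpha z_{i,1}$ plus independent $N_\tau$ noise.

Factoring a difference of squares in each coordinate shows that
$$\log R_1(Z)\overset{d}{=}\frac{d'}2\log\Big(1+\frac\kappa\tau\Big)+\sqrt{\frac\kappa{\tau+\kappa}}\sum_{j\le d'}\xi_j\xi_j',$$
where the $\xi_j,\xi_j'$ are independent standard normals. The first term is at most $\alpha^2/2=(1-\eta/2)L$. Since $Ee^{t\xi\xi'}=(1-t^2)^{-1/2}$ and $\kappa\to0$, the second term has moment generating function at most $e^{2t^2L}$ for $0\le t\le1$.

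Take $\gamma=(1-\eta/4)L$ and $t=\eta/16$. The right side of (7) is then at most $2p^{-\eta^2/128}$ for large $n$.

Convolution contracts total variation, so we can apply (7) successively to each $Q_i$. The total expected error is $O(Kp^{-\eta^2/128})=o(1)$. We can therefore fix vectors $z$ satisfying (5) for which the $\mathbb E$-component of $Y$ is within $o(1)$ in total variation of:

- $N_{1+K\kappa}$, under the long prior with $\sigma=1$;
- $N_{\sigma_0^2+(K-1)\kappa}$, under the short prior with $\sigma=\sigma_0$.

Here we take $\sigma_0^2=1+\kappa$ if $d=n$, and $\sigma_0=1$ otherwise. Under both priors, the remaining component of $Y$ is independent of the $\mathbb E$-component and has law $N(Bc,\sigma^2I)$.

If $d=n$, the two Gaussian approximations differ only on $\mathbb F$, and their Kullback–Leibler divergence is $O(K^2\kappa^2)=o(1)$. If $d<n$, they differ only on $\mathbb E$. The divergence is then $O(d'\kappa^2)=O(L^2/d)=o(1)$, because $d\ge L^3$.

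Thus the two mixtures have total variation distance $o(1)$, whatever the value of $B$. Every estimator of $s$ has average error at least $1/2-o(1)$ under one of them. Choose $B$ large and apply Lemma 4.1 to obtain the stated margins.

(b) Use setup 2. Under a candidate mean $\mu$, the log likelihood ratio against $N(Bc,I_n)$ has law $N(\rho^2/2,\rho^2)$, where $\rho^2=\|\mu-Bc\|^2=(1+o(1))K\alpha^2$. It is at most $\gamma=(1-\eta/4)KL/2$ with probability tending to one, uniformly over $\mathcal C$.

The events on which an estimator selects different words are disjoint. Its average success probability is therefore at most $o(1)+e^\gamma/|\mathcal C|=o(1)$. Again choose $B$ large and apply Lemma 4.1. ∎

**Proof of Theorem 3.7.** Up to a common factor, rescaling to $\sigma=1$ changes the weight in (2) by $e^{O(|M|)}$, which the bounds below absorb. Work on the event of Lemma 3.3. Put $W=\|U\|^2$, and let $\rho_M$ be $W^{(n-1)/2}$ times the right side of (2). By (4), $\hat\sigma_M^2\ge1-o(1)$ uniformly, and $\hat\sigma^2_{M_o}=1+o(1)$.

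The margin assumption implies that $A_{M_o}$ contains the ball of radius $\sqrt s$ about $\mu$ in $V_{M_o}$. This ball has volume at least one. On it, (4) gives $\|Y-v\|^2\le W+o(sL)$. Hence $\rho_{M_o}\ge e^{-o(sL)}$.

Now let $m=|M|\ne s$ in part (a), or $M\ne M_o$ in part (b), and put $k=\max(m,s)$. Every $v\in A_M$ satisfies
$$u^2=\|v-\mu\|^2\ge u_0^2:=8(1+\eta/3)kL.$$
For $m\le s$ this follows from the margin. For $m>s$ it follows from admissibility, because $\mu\in\mathcal S_{m-1}$.

By (4) and $2u\zeta_M\le u^2/2+2\zeta_M^2$,
$$\|Y-v\|^2\ge W\Big(1+\frac{u^2}{2W}\Big)\Big(1-\frac{2\zeta_M^2}W\Big).$$
Since $\mathrm{RSS}_M\le\|Y-v\|^2$ and $\zeta_M^2=o(n)$,
$$\rho_M\le e^{(1+o(1))\zeta_M^2}\int_{A_M}\Big(1+\frac{u^2}{2W}\Big)^{-(n-1)/2}dv.$$

Split the exponent of the integrand into the fractions $1-\eta/10$ and $\eta/10$. Because $u\ge u_0$ and $u_0^2=o(n)$, the first factor is at most $e^{-(2+2\eta/5-o(1))kL}$. For the second, use $u\ge\|v-H_M\mu\|$. With $b=\eta(n-1)/20$, its integral is at most
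$$(2\pi W)^{m/2}\,\Gamma(b-m/2)/\Gamma(b)=e^{O(m)}.$$

By Lemma 3.3, the sum of $\rho_M/\rho_{M_o}$ over the subsets of size $m$ under consideration is at most $e^{-\eta kL/3}$ for large $n$. The sum of these bounds over $m$ tends to zero.

On a balanced design, the admissible set for the original distance lies between the sets of Definition 2.1 with tolerances $\varepsilon_M$ and $(1+o(1))\varepsilon_M$. The same proof therefore applies. ∎

**Proof of Lemma 4.3.** (a) Suppose that $\bar\mu_k(a)$ is a combination, with nonzero coefficients, of a set $S$ of at most $k$ skeleton columns. In terms of the independent symbols, this combination equals
$$c_k+\lambda(a)e_k+\sum_lt_lR_l$$
for some real numbers $t_l$. Put $t_5=0$ and $t_l'=t_l+1\{l=k\}$. The coefficient of $g_{l,i}$ is $t'_l\gamma_i-t_{l-1}$.

Call level $l$ *active* if $(t_l',t_{l-1})\ne(0,0)$. The $\gamma_i$ are distinct and nonzero. So an active level has at least $\nu_l-1\ge4$ nonzero coefficients, and it has all $\nu_l$ if one of $t'_l,t_{l-1}$ vanishes. An inactive level has none. Each nonzero coefficient requires its own column in $S$. It also follows that no level contributes exactly one column to $S$.

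Level $J+1$ is inactive, since $K-2>k$. Hence $t_J=t_{J+1}=0$.

Suppose that $t_l\ne0$ for some $l\ge k$, and take the largest such $l$. Level $l+1$ then needs $l$ columns. This forces $l=k$ and places all of $S$ at level $k+1$. Those columns do not contain $e_k$, whose coefficient is $\lambda(a)+t_{k+1}=\lambda(a)\ne0$. This contradiction shows that $t_l=0$ for all $l\ge k$.

If $t_{k-1}\ne0$, then levels $k$ and $k-1$ are both active and need at least $(k-2)+(k-3)>k$ columns. So $t_{k-1}=0$, and $S$ contains a column $(k,i,a_i')$ for every $i\le k-1$.

The coefficient of $e_{k-1}$ is one. The single remaining column is therefore $e_{k-1}$, since it cannot be a lone column at level $k-1$. The column $(k,i,a'_i)$ must have coefficient $\gamma_i$. Comparing coefficients of $e_k$ gives $\lambda(a')=\lambda(a)$, and so $a'=a$.

(b) A dependence equals $\sum_l t_lR_l$ in the independent symbols. Use the same terminology with $t'=t$. Level $J+1$ is active, because $g_{J+1,1}$ occurs in only one column.

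If $t_J\ne0$, then level $J$ is also active, and at least $(K-2)+(J-2)>K$ columns are needed. Hence $t_J=0$ and $t_{J+1}\ne0$. All $K-1$ columns at level $J+1$ therefore occur, and $e_J$ has a nonzero coefficient. As in (a), the remaining column is $e_J$. ∎

**Proof of Theorem 3.8.** Each fit term is increasing. For fixed $\sigma$ and $x,x'=(1+o(1))n$,
$$\ell_m(\sigma^2x)-\ell_{m'}(\sigma^2x')=(1+o(1))(x-x')+O(m+m').\tag{8}$$
This is all that we use about the fit terms, so we may take $\sigma=1$. Write $W=\|U\|^2$ and $\ell(M)=\ell_{|M|}(\mathrm{RSS}_M)$.

(a) Use setup 3.

*Step 1: margins.* Let $B\to\infty$ with $n$ and the vectors $z$ fixed. Project on the skeleton space and apply Lemma 4.3(a). This shows that $\Delta^*\to\infty$ for every $\mu_k(a)$.

For $\mu_{\rm top}$, consider $M\ne M_{\rm top}$ with $|M|\le K$. If $M$ omits the perturbed column $g_{J+1,1}+w/B^K$, then $w\perp V_M$.

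Otherwise, Lemma 4.3(b) shows that $g_{J+1,1}$ is outside the span of the other skeleton columns of $M$. The coefficient of that column in any $v\in V_M$ is then at most $C\|v\|$ in absolute value, with $C$ independent of $B$. Thus $|\langle v,w\rangle|\le C\|v\|/B^K$, and $\Delta^*\to D^2$.

*Step 2: competitors.* We have $\mu_k(a)=B_k\bar\mu_k(a)+O(1/B)$. Let $k<J$, and let $a'$ be any word at level $k+1$. Since $R_k=0$ and $\sum_i a_i'=0$, the space $V_{M_{k+1}(a')}$ contains
$$B_k\Big(\lambda(a)e_k+\sum_ix_{k+1,i,a_i'}\Big)=\mu_k(a)+\alpha\sum_{i\le k-1}z_{k+1,i,a_i'}+O(1/B).$$
Similarly, $V_{M_{\rm top}}$ contains a vector $\mu_J(a)+O(1/B)$.

Fix $B$ so large that all these remainders have norm at most $1/n$ and all candidate means have $\Delta^*\ge D^2-1$. Complete the design by Lemma 4.1. For large $n$, every candidate mean then has $\Delta^*\ge(1-\eta)K^2L$.

*Step 3: three comparisons.* Suppose that the truth is $\mu_k(a)$ with $k<J$, and put
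$$G=\max_{a'}\Big\langle U,\sum_{i\le k-1}z_{k+1,i,a_i'}\Big\rangle=\sum_{i\le k-1}\ \max_{1\le b\le q}\langle U,z_{k+1,i,b}\rangle .$$
The Sudakov–Fernique inequality says that a centered Gaussian family with larger mean squared increments has a larger expected maximum (Vershynin, 2018, Theorem 7.2.11). By (5), we may compare each of the $k-1$ families with $q$ independent normals of variance $1-o(1)$. This gives $EG\ge(1-o(1))(k-1)\alpha$.

By (5), $G$ is a Lipschitz function of $U$ with squared constant at most $2k$. The Gaussian Poincaré inequality gives $\mathrm{Var}\,G\le2k$. Hence $G\ge(1-o(1))(k-1)\alpha$ with probability tending to one. On that event and the event $W=(1+o(1))n$, Step 2 gives
$$\min_{a'}\mathrm{RSS}_{M_{k+1}(a')}\le W-2\alpha G+(1+o(1))(k-1)\alpha^2\le W-(2-o(1))(k-1)L .$$

Under any candidate mean, $W-\mathrm{RSS}_{M_o}\sim\chi_s^2$. So $\mathrm{RSS}_{M_o}\ge W-s\sqrt L$, except with probability at most $L^{-1/2}$.

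Under $\mu_J(a)$, Step 2 gives $\mathrm{RSS}_{M_{\rm top}}\le W+1$ with probability tending to one. Under $\mu_{\rm top}$, every subset has residual sum of squares at most $\|Y\|^2=W+D^2+2D\langle U,w\rangle$.

All these estimates are uniform in $k$ and $a$, and none involves the penalty. By (8), there is a single sequence $\delta_n\to0$ such that each of the following statements has probability at least $1-\delta_n$:

1. Under $\mu_k(a)$ with $k<J$: $\ \ell(M_k(a))-\min_{a'}\ell(M_{k+1}(a'))\ge(2-\delta_n)(k-1)L$.
2. Under $\mu_J(a)$: $\ \ell(M_{\rm top})-\ell(M_J(a))\le KL$.
3. Under $\mu_{\rm top}$: $\ \max_a\ell(M_6(a))-\ell(M_{\rm top})\le(1-\eta/3)K^2L$.

*Step 4: contradiction.* Suppose that, for some penalty, the true subset minimizes (3) with probability greater than $\delta_n$ at every candidate mean. Then, for each candidate, this event intersects the corresponding event of Step 3.

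Put $P_k=\max_a\mathrm{pen}(M_k(a))$, and at each level take as the truth a word that attains this maximum. The first comparison gives
$$P_{k+1}-P_k\ge(2-\delta_n)(k-1)L,\qquad 6\le k<J.\tag{9}$$
The second gives $\mathrm{pen}(M_{\rm top})\ge P_J-KL$. Summing, and using $K\to\infty$, we obtain
$$\mathrm{pen}(M_{\rm top})-P_6\ge(1-o(1))K^2L.$$
The third comparison gives $\mathrm{pen}(M_{\rm top})-P_6\le(1-\eta/3)K^2L$. These inequalities are incompatible for large $n$.

(b) Work on the event of Lemma 3.3. If $m=|M|>s$, then (4) and (8) give $\ell(M_o)-\ell(M)\le(2+o(1))mL$. The penalty of $M$ exceeds that of $M_o$ by at least $(2+\eta)mL$, so $M$ loses.

If $m\le s$ and $M\ne M_o$, then $\zeta_M^2=O(KL)=o(\Delta^*)$. By (4),
$$\mathrm{RSS}_M\ge W+(1+\eta-o(1))K^2L.$$
By monotonicity and (8), $\ell(M)-\ell(M_o)\ge(1+\eta-o(1))K^2L$. The saving in penalty is at most $(1+\eta/2)K(K+1)L$, so $M$ loses again. ∎
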